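# The exact cost of sequential prediction of stationary Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the sequential prediction of an unknown zero-mean stationary Gaussian process with innovation variance $L^*>0$. Suppose that the best predictor based on $k$ past values has mean squared error at most $(1+\delta_k)L^*$, where $\delta_k$ is an arbitrary nonzero sequence decreasing to zero. We show that the minimax expected excess of the total squared error over $n$ steps is asymptotic to
$$L^*\int_0^\infty \min_{k\ge 0}\,(n\delta_k+ku)\,\frac{du}{(1+u)^2}.$$
One strategy, which knows neither $L^*$ nor $\{\delta_k\}$, attains this value on all these classes. Conversely, each class carries a probability distribution such that any strategy asymptotically pays at least this much on almost every process. No mixing condition and no bound on the spectral density are assumed.

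## 1 Introduction

A forecaster observes $Y_1,Y_2,\ldots$ and, before seeing $Y_t$, announces a number $g_t=g_t(Y_1^{t-1})$. After $n$ steps the strategy $g=\{g_t\}$ has the average loss
$$L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2 .$$
Throughout, $\{Y_t\}_{-\infty}^{\infty}$ is a zero-mean stationary Gaussian process with unknown law. Put $m_t=\mathbf E\{Y_t|Y_{-\infty}^{t-1}\}$ and $e_t=Y_t-m_t$, and assume that $L^*=\mathbf Ee_t^2$ is positive. We study the *regret*
$$R_n(g)=n\,(\mathbf EL_n(g)-L^*)=\sum_{t=1}^n\mathbf E(g_t-m_t)^2 .$$

Györfi and Lugosi [11] mixed least squares autoregressions of all orders, and obtained $L_n(g)\to L^*$ almost surely for every ergodic Gaussian process. By Algoet [2], no smaller limit is possible. For later consistency results see [3], [17]. The paper [11] ends with a discussion of rates. It recalls that ARMA processes force a regret of order $\ln n$, and gives the upper bound $O(\ln^3n)$ for a class with exponentially fading memory. This leaves two questions. How large is the unavoidable regret for a given strength of memory? Can it be attained without knowing that strength? To pose them precisely, we measure memory by the errors
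$$\sigma_k^2=\mathbf E\left(Y_0-\mathbf E\{Y_0|Y_{-k}^{-1}\}\right)^2,\qquad \sigma_0^2=\mathbf EY_0^2 .$$

**Definition 1** *A* profile *is a sequence $\delta_0\ge\delta_1\ge\cdots$ with $\delta_0>0$ and $\delta_k\to0$. For $\sigma>0$, the class $\mathcal G(\sigma,\delta)$ consists of the zero-mean stationary Gaussian processes with $L^*=\sigma^2$ and $\sigma_k^2\le(1+\delta_k)\sigma^2$ for all $k\ge0$.*

Since $\sigma_k^2\downarrow L^*$, every process under consideration lies in such a class. Its spectral density may be unbounded or have zeros, and its spectral measure may have a singular part.

Let $\bar\delta$ be the greatest convex minorant of $\delta$, and put $v_k=\bar\delta_{k-1}-\bar\delta_k$. Define
$$\Lambda_n=\sum_{k=1}^\infty\ln(1+nv_k)=\int_0^\infty\min_{k\ge0}\,(n\delta_k+ku)\,\frac{du}{(1+u)^2}. \tag{1}$$
The two expressions agree because the minimum equals $\sum_k\min(nv_k,u)$. We prove that for every $\sigma$ and every profile,
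$$\inf_g\ \sup_{\mathcal G(\sigma,\delta)}R_n(g)\sim\sigma^2\Lambda_n . \tag{2}$$
The upper bound is achieved by a single strategy, so adaptation costs nothing in the leading term. The lower bound holds for fixed processes at all large $n$.

For finite-dimensional models, the cost $L^*\ln n$ per parameter is known from Rissanen [19], Gerencsér and Rissanen [8], Wei [23], and Gerencsér [7]. The lower bounds there hold for almost every parameter, and our Theorem 2 is an infinite-dimensional counterpart. For autoregressions of infinite order, Shibata [21], Ing and Wei [13], and Ing [12] found rules that predict as well as least squares of the best order. Their assumptions make the spectral density continuous and positive. Goldenshluger and Zeevi [9] gave risk bounds for analytic transfer functions.

Sharp constants in the Gaussian sequence model go back to Pinsker [18]. See Cavalier and Tsybakov [4] for adaptation, and Xu and Liang [24] for logarithmic loss. The asymptotic equivalence of that model with a Gaussian time series, due to Golubev, Nussbaum, and Zhou [10], needs a smooth spectral density bounded away from zero. For independent data, Yang and Barron [25] obtained the order of the minimax risk on classes defined by approximation errors. Sums like (1) appear in the bounds of Seeger, Kakade, and Foster [20] for Gaussian process regression. Aggarwal [1] recently showed that such a sum gives the minimax regret, up to a constant factor, in logistic prediction from lagged inputs.

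Our difficulty is that the regressors are past values of a process which need not mix, and their number may be almost proportional to $n$. We therefore never try to show that a sample covariance matrix is close to its mean. We only need its determinant, which we control through the Mahler measure of polynomials.

Section 2 constructs the strategy and proves the upper bound. Section 3 proves the lower bound. Section 4 evaluates $\Lambda_n$ in examples, among them the class discussed in [11].

## 2 Optimal prediction by mixtures of ridge estimates

An *elementary predictor* $h$ is specified by the following parameters:

- a number $\epsilon\in\{1/10,1/11,\ldots\}$;
- a power of two $s$, and an order $1\le K\le s$;
- integer powers $w_1\ge\cdots\ge w_K$ of $1+\epsilon$, where $w_k$ depends only on $\lfloor\log_{1+\epsilon}k\rfloor$.

Write $X_t=(Y_{t-1},\ldots,Y_{t-K})^T$ and $W=\mathrm{diag}(w_1,\ldots,w_K)$. Let
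$$\hat\Gamma=\frac1s\sum_{t=s+1}^{2s}X_tX_t^T=\hat T\hat T^T,\qquad\Omega=\hat TW^{-1}\hat T^T,$$
where $\hat T$ is the lower triangular Cholesky factor. For $t>2s$ put
$$S_t=\Omega+\sum_{2s<i<t}X_iX_i^T,\qquad\hat h_t=X_t^TS_t^{-1}\sum_{2s<i<t}Y_iX_i,\qquad\ell_t=X_t^TS_t^{-1}X_t .$$
The predictor is *active* at the times $t>3s$, when it predicts $h_t=\hat h_tI_{\{\ell_t\le\epsilon\}}$. On the null event that $\hat\Gamma$ is singular, it predicts zero. Shrinkage that is constant on geometric blocks of coordinates is familiar from the sequence model [4].

Encode $1/\epsilon$, $\log_2s$, $K$, and one exponent for each block by a prefix code that spends $O(\ln(2+|j|))$ bits on the integer $j$. Let $q_h=2^{-\text{length}}$, so that $\sum_hq_h\le1$.

Predictors are combined over a segment of time as follows. Suppose we are given centers $c_t=c_t(Y_1^{t-1})$, a radius $r$, and countably many predictors whose weights sum to at most one. At least one of them must be active throughout. For an active $h$, let $\tilde h_t$ be the point of $[c_t-r,c_t+r]$ nearest to $h_t$. The *mixture* predicts the average of these points, with the initial weight of $h$ multiplied by
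$$\exp\Big(-\frac1{36r^2}\sum_i(Y_i-\tilde h_i)^2\Big).$$
Here $i$ runs over the earlier times of the segment. For an inactive $h$, we define $\tilde h_t$ to be the prediction of the mixture itself, in the spirit of the specialists of [6].

We also need a crude pilot predictor $b_t$. It is the least squares autoregressive forecast of order $\lceil\sqrt{\ln t}\,\rceil$ fitted to $Y_1^{t-1}$ and truncated to $[-t,t]$. If the fit is not unique, $b_t=0$.

Let $N_i=3\cdot2^{2^i}$. On each segment $N_i<t\le N_{i+1}$, $i\ge0$, we start two mixtures afresh.

- The inner mixture $g'$ has centers $b_t$ and radius $i+1$. It combines $b$, with weight $1/2$, and the elementary predictors, with weights $q_h/2$.
- The outer mixture $g$ has centers $0$ and radius $(i+1)2^{i/2}$. It combines $g'$, with weight $1-4^{-i-1}$, and the elementary predictors, with weights $4^{-i-1}q_h$.

Our strategy is $g$, with $g_t=0$ for $t\le6$. The inner mixture matters only when $\Lambda_n$ is not much larger than $\ln n$.

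**Theorem 1** *For every $\sigma>0$ and every profile $\delta$, the strategy $g$ satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathcal G(\sigma,\delta)}\frac{R_n(g)}{\Lambda_n}\le\sigma^2 .$$

In this section the process belongs to $\mathcal G(\sigma,\delta)$. Constants and $o(\cdot)$ terms may depend on $\sigma,\delta,\epsilon$, but not on the process. We use the fact that a polynomial $P$ of degree at most two in jointly Gaussian variables satisfies $\|P\|_j\le C_j\|P\|_2$ for every $j$ (hypercontractivity, see [14]).

The $v_k$ are nonincreasing with sum $\delta_0$, so $kv_k\le\delta_0$ and $kv_k\to0$. Call $k$ a *corner* if $k=0$ or $v_k>v_{k+1}$. At a corner, $\bar\delta_k=\delta_k$. We abbreviate
$$\Lambda=\Lambda_n,\qquad x=n/\Lambda_n .$$
Then $\Lambda\ge\ln(1+nv_1)$, and $x\to\infty$ by dominated convergence. The number $\kappa$ of indices with $nv_k>\sqrt x$ is a corner. Since $a\le(1+a)\ln(1+a)$, for large $n$ we have
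$$\kappa\le\frac{2\Lambda}{\ln x},\qquad\delta_\kappa=\sum_{k>\kappa}v_k\le\frac{(1+\sqrt x)\Lambda}{n}\le\frac2{\sqrt x}. \tag{3}$$

The proof of the theorem rests on four lemmas. The first adapts the usual analysis of exponential weights under Gaussian noise, see [15].

**Lemma 1** *Let $f$ be a mixture of radius $r\ge\sigma/3$, and let $J$ be an initial part of its segment. Let $h$ be one of its predictors, with weight $q$, and let $J_h$ be the set of times in $J$ at which $h$ is active. Then*
$$\sum_{t\in J_h}\mathbf E(f_t-m_t)^2\le\sum_{t\in J_h}\mathbf E\min\{(h_t-m_t)^2,4r^2\}+36r^2\ln\frac1q+12\sum_{t\in J}\mathbf E(m_t-c_t)^2I_{\{|m_t-c_t|>r\}}.$$

**Proof.** Put $\beta=36r^2\ge4\sigma^2$. At time $t$, let $p_j$ be the normalized current weights of all the predictors $h^{(j)}$, active or not. Let $d_j=\tilde h_t^{(j)}-f_t$ and $a=m_t-f_t$, so that $\sum_jp_jd_j=0$. Define
$$\Phi_t=\ln\sum_jp_j\,e^{(2d_j(Y_t-f_t)-d_j^2)/\beta}.$$
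These terms telescope, and keeping only $h$ in the resulting sum gives
$$\beta\sum_{t\in J}\Phi_t\ge\beta\ln q+\sum_{t\in J_h}\left[(Y_t-f_t)^2-(Y_t-\tilde h_t)^2\right].$$
The expected value of each bracket is $\mathbf E(f_t-m_t)^2-\mathbf E(\tilde h_t-m_t)^2$. By Jensen's inequality and the normality of $e_t$,
$$\mathbf E\{\Phi_t|Y_{-\infty}^{t-1}\}\le\ln\sum_jp_j\,e^{(4a^2-(d_j-2a)^2)/(2\beta)}. \tag{4}$$

If $|m_t-c_t|\le r$, then $|d_j-2a|\le\sqrt\beta$. The function $e^{-y^2/(2\beta)}$ is concave on this range, so (4) is at most zero. Also $(\tilde h_t-m_t)^2\le\min\{(h_t-m_t)^2,4r^2\}$ for $t\in J_h$.

Otherwise, (4) is at most $2a^2/\beta\le8(m_t-c_t)^2/\beta$, and $(\tilde h_t-m_t)^2\le4(m_t-c_t)^2$. Taking expectations finishes the proof. $\square$

The Mahler measure of a real polynomial $p(z)=\sum_{i=0}^jp_iz^i$ is
$$M(p)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|p(e^{\mathrm i\omega})|\,d\omega\Big).$$
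It satisfies $M(p)\ge|p_0|$ and $M(p)\ge2^{-j}\sum_i|p_i|$. Write $\|p\|_N^2=\sum_{t=1}^N(\sum_ip_iY_{t-i})^2$. By the Kolmogorov–Szegő formula, the filtered process $\sum_ip_iY_{t-i}$ has innovation variance $\sigma^2M(p)^2$. Conditioning successively on its past gives
$$\mathbf E\,e^{-u\|p\|_N^2}\le\left(1+2u\sigma^2M(p)^2\right)^{-N/2},\qquad u>0. \tag{5}$$

Chern and Vaaler [5] proved that for $j\ge1$ the set $\{p\in\mathbb R^{j+1}:M(p)\le1\}$ has volume
$$\mathcal V_j=2^{j+1}(j+1)^l\prod_{i=1}^l\frac{(2i)^{j-2i}}{(2i+1)^{j+1-2i}},\qquad l=\lfloor(j-1)/2\rfloor .$$
Using $(j+1)^l/l!\le e^{j+1}$, $(1+\frac1{2i})^{2i}\le e$, and $\prod_{i\le l}(1+\frac1{2i})\ge\sqrt{l+1}$, we get
$$\mathcal V_j\le(C/j)^{j/2}. \tag{6}$$

**Lemma 2** *Let $\sigma=1$, $s\ge64K$, and $\Gamma=\mathbf EX_tX_t^T$. Then*
$$D\stackrel{\rm def}{=}\ln\det\Gamma-\mathbf E\ln\det\hat\Gamma\le\sum_{j=0}^{K-1}\delta_j+CK(K/s)^{1/3}.$$

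**Proof.** Let $Q_j$ be the minimum of $\|p\|_s^2$ over polynomials of degree at most $j$ with $p_0=1$. Orthogonalize the coordinates of $X_t$, starting from the oldest. By stationarity,
$$\ln\det\Gamma=\sum_{j<K}\ln\sigma_j^2\le\sum_{j<K}\delta_j,\qquad\mathbf E\ln\det\hat\Gamma=\sum_{j<K}\mathbf E\ln(Q_j/s).$$
The logarithms are integrable, because each $Q_j$ is a ratio of nonzero polynomials in nondegenerate Gaussian variables.

Choose an even integer $a\in[\sqrt{sK},\sqrt{sK}+2]$, so that $8K\le a\le s/2$. With $N=s$, the right side of (5) is the Laplace transform of $M(p)^2\chi_s^2$. Integration against $u^{a/2-1}du$ therefore gives
$$\mathbf E\|p\|_s^{-a}\le M(p)^{-a}\,\mathbf E(\chi^2_s)^{-a/2}\le M(p)^{-a}(s-a)^{-a/2}. \tag{7}$$

Let $1\le j<K$. We integrate (7) over the hyperplane $p_0=1$. There $M(p)\ge1$, so by homogeneity of $M$,
$$\int M(p)^{-a}dp\le\int M(p)^{-j-1}dp=\frac{j+1}2\,\mathcal V_j .$$
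On the same hyperplane, $\|p\|_s^2$ is $Q_j$ plus a quadratic form centered at the minimizer. The matrix $G_j$ of this form is the Gram matrix of the $j$ lagged series. Hence
$$\int\|p\|_s^{-a}dp=\frac{Q_j^{-(a-j)/2}}{\sqrt{\det G_j}}\int_{\mathbb R^j}(1+|y|^2)^{-a/2}dy\ge\frac{Q_j^{-(a-j)/2}}{\sqrt{\det G_j}}\Big(\frac{2\pi}a\Big)^{j/2}.$$
With (6), this yields
$$\mathbf E\,Q_j^{-(a-j)/2}(\det G_j)^{-1/2}\le(Ca/j)^{j/2}(s-a)^{-a/2}.$$
Apply Jensen's inequality, and note that $\mathbf E\ln\det G_j\le j\ln(s(1+\delta_0))$. We obtain
$$(a-j)\,\mathbf E\ln\frac s{Q_j}\le j\ln\frac{C'a}j+a\ln\frac s{s-a}.$$
By (7), this also holds for $j=0$ without the first term on the right. Thus $\mathbf E\ln(s/Q_j)\le C\sqrt{K/s}\,\ln(s/K)$ for all $j<K$, and the lemma follows. $\square$

The next lemma produces the exact constant.

**Lemma 3** *Fix $\epsilon$. Let $n$ be large, and let $s$ be a power of two with*
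$$\Lambda x^{\epsilon/3}\le s\le\Lambda x^\epsilon. \tag{8}$$
*There is an elementary predictor $h$ with these values of $\epsilon$ and $s$, not depending on the process, such that $\ln(1/q_h)=O(\ln^2\Lambda)$ and, with $\mathcal A=\{3s<t\le n:\ell_t>\epsilon\}$,*

*(a)* $\ \mathbf E|\mathcal A|=O(\ln\Lambda)+o(\Lambda/\ln x)$;

*(b)* $\ \mathbf E\sum_{t\in\mathcal A}(h_t-m_t)^2=O(\ln n\,\ln\Lambda)+o(\Lambda)$;

*(c)* $\ \mathbf E\sum_{3s<t\le n,\ t\notin\mathcal A}(h_t-m_t)^2\le(1+5\epsilon)\sigma^2\Lambda$.

**Proof.** Elementary predictors are scale equivariant, so take $\sigma=1$. Let $K$ be the number of indices with $nv_k>\epsilon$. Then $K$ is a corner, $K=O(\Lambda)$, $K/s=O(x^{-\epsilon/3})$, and $s=o(n)$.

On each block of indices, let $w_k$ be the first value of $v$ in that block, rounded up to a power of $1+\epsilon$. There are $O(\ln\Lambda)$ blocks and the exponents are $O(\ln n)$. Since $\ln\ln n=O(\ln\Lambda)$, the bound on $q_h$ follows. We have $v_k\le w_k\le(1+\epsilon)v_{\lceil k/(1+\epsilon)\rceil}$, and at most $(1+\epsilon)j$ indices $k$ satisfy $\lceil k/(1+\epsilon)\rceil\le j$. Therefore
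$$\sum_{k\le K}\ln(1+nw_k)\le(1+\epsilon)^2\sum_{k\le K}\ln(1+nv_k). \tag{9}$$

*Proof of (a) and (b).* Between consecutive corners $k<k'$, the sequence $\bar\delta$ is linear and nonnegative, so its average over $k\le j<k'$ is at least $\delta_k/2$. Together with (3), this gives
$$\sum_{j<K}\delta_j\le2\sum_{j<K}\bar\delta_j=2\sum_kv_k\min(k,K)\le2\sum_{k\le\kappa}kv_k+\frac{4K}{\sqrt x}.$$
In the last sum, the terms with $k\le\ln\Lambda$ are bounded and the others are uniformly $o(1)$. By (3) and Lemma 2,
$$D=O(\ln\Lambda)+o(\Lambda/\ln x). \tag{10}$$

A standard normal $Z$ satisfies $\mathbf E(Z^2-4\ln x)_+\le2x^{-2}$. Hence any standard normal variables $Z_t$, however dependent on $\mathcal A$, satisfy
$$\mathbf E\sum_{t\in\mathcal A}Z_t^2\le\tau\stackrel{\rm def}{=}4\,\mathbf E|\mathcal A|\ln x+2\Lambda/x. \tag{11}$$
In particular, $\mathbf E\sum_{t\in\mathcal A}X_tX_t^T\preceq\tau\Gamma$.

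Start with $\sum_{2s<t\le3s}X_tX_t^T$, which has the law of $s\hat\Gamma$, and add the matrices $X_tX_t^T$, $t\in\mathcal A$, in order. Before the addition at time $t$ the sum is $\preceq S_t$. So each addition multiplies the determinant by more than $1+\epsilon$. By concavity of $\ln\det$,
$$\mathbf E|\mathcal A|\ln(1+\epsilon)\le\ln\det((s+\tau)\Gamma)-\mathbf E\ln\det(s\hat\Gamma)\le D+K\tau/s .$$
Since $K\ln x/s\to0$, part (a) follows from (10). On $\mathcal A$ we have $h_t=0$, and $\mathbf Em_t^2\le\delta_0$, so (b) follows from (a) and (11).

*Proof of (c).* From here on, sums over $t$ run over $2s<t\le n$. The recursive least squares identities (see [26]) state that $\prod_t(1+\ell_t)=\det S_{n+1}/\det\Omega$ and
$$\sum_t\frac{(Y_t-\hat h_t)^2}{1+\ell_t}=\min_\theta\Big\{\sum_t(Y_t-\theta^TX_t)^2+\theta^T\Omega\theta\Big\}\stackrel{\rm def}{=}\mathcal P .$$
Given the past, $(Y_t-\hat h_t)^2$ has mean $1+(\hat h_t-m_t)^2$. Since $\ell/(1+\ell)\le\ln(1+\ell)$,
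$$\mathbf E\sum_t\frac{(\hat h_t-m_t)^2}{1+\ell_t}\le\mathbf E\mathcal P-(n-2s)+\mathbf E\ln\frac{\det S_{n+1}}{\det\Omega}. \tag{12}$$

With the convention $1/w_0=0$, summation by parts gives
$$\theta^T\Omega\theta=\sum_{j=0}^{K-1}\Big(\frac1{w_{j+1}}-\frac1{w_j}\Big)\min_{\theta'}(\theta-\theta')^T\hat\Gamma(\theta-\theta'),$$
where in the $j$th term $\theta'$ is supported on the first $j$ coordinates. This is a concave function of $\hat\Gamma$. If $\Gamma=TT^T$ is the Cholesky factorization, it follows that $\mathbf E\Omega\preceq\Omega^*=TW^{-1}T^T$. Consequently
$$\mathbf E\ln\frac{\det S_{n+1}}{\det\Omega}\le\ln\det(\Omega^*+n\Gamma)-\mathbf E\ln\det\Omega=\sum_{k\le K}\ln(1+nw_k)+D. \tag{13}$$

We bound $\mathcal P$ by substituting a particular $\theta$, the sum of a deterministic vector and a random correction.

Let $\varphi_{t,1},\varphi_{t,2},\ldots$ be the Gram–Schmidt orthonormalization of $Y_{t-1},Y_{t-2},\ldots$. Its first $K$ terms form the vector $T^{-1}X_t$. We have $m_t=\sum_ka_k\varphi_{t,k}$ with $\sum_{k>j}a_k^2=\sigma_j^2-1\le\delta_j$. Put $w_k=0$ for $k>K$, and $\lambda_k=nw_k/(1+nw_k)$. Define $\theta_0$ and $\xi_t$ by
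$$\theta_0^TX_t=\sum_k\lambda_ka_k\varphi_{t,k},\qquad\xi_t=m_t-\theta_0^TX_t .$$
Then
$$n\mathbf E\xi_t^2+\theta_0^T\Omega^*\theta_0=\sum_k\frac{na_k^2}{1+nw_k}\le(1+\epsilon)\sum_k\frac{na_k^2}{1+nv_k}\le(1+\epsilon)\sum_k\frac{nv_k}{1+nv_k}. \tag{14}$$
The last step is summation by parts. Indeed, $1/(1+nv_k)$ is nondecreasing and jumps only after corners $j$, where $\sum_{k>j}a_k^2\le\delta_j=\sum_{k>j}v_k$. In particular, $n\mathbf E\xi_t^2\le2\Lambda$.

The correction accounts for the part of the noise that the minimizer fits. Let $k_0=\lfloor\sqrt\Lambda\rfloor$, and write
$$Y_t-\mathbf E\{Y_t|Y_{t-k_0}^{t-1}\}=e_t+\zeta_t .$$
Here $\zeta_t$ is a function of the past, and $\mathbf E\zeta_t^2\le\delta_{k_0}\to0$. For $1\le j\le K-k_0$ (a range that may be empty), we have $e_{t-j}+\zeta_{t-j}=\psi_j^TX_t$ with $\psi_j$ supported on the first $j+k_0$ coordinates. Thus $\psi_j^T\Omega^*\psi_j\le(1+\delta_{k_0})/w_{j+k_0}$. Set
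$$\mu_j=\lambda_{j+k_0},\qquad Z_j=\frac1n\sum_{i=3s+1}^ne_ie_{i-j},\qquad\theta=\theta_0+\sum_j\mu_jZ_j\psi_j .$$
The $Z_j$ are centered and uncorrelated, have variance at most $1/n$, and are jointly independent of $\Omega$. Therefore
$$\mathbf E\,\theta^T\Omega\theta\le\theta_0^T\Omega^*\theta_0+\sum_j\mu_j(1-\mu_j)+o(\Lambda). \tag{15}$$

The residuals are $Y_t-\theta^TX_t=e_t+\xi_t-U_t-V_t$, where
$$U_t=\sum_j\mu_jZ_je_{t-j},\qquad V_t=\sum_j\mu_jZ_j\zeta_{t-j}.$$
We need four estimates.

(i) By orthogonality of martingale differences, $\mathbf Ee_t\xi_t=0$ and
$$\mathbf E\sum_te_t(U_t+V_t)=\frac{n-3s}n\sum_j\mu_j=\sum_j\mu_j+o(\Lambda).$$

(ii) Expand $nU_t=\sum_{i,j}\mu_j\,e_ie_{i-j}e_{t-j}$. The three indices of a monomial add up to $t+2(i-j)$. So a monomial determines $i-j$, and it occurs at most twice.

The terms with $i\notin[t-K,t]$ have three distinct indices and are all different, so they are orthogonal. Among the other terms, at most $2K$ have a repeated index, and these have $L^2$ norm at most $\sqrt3$ each. There are at most $K^2$ remaining terms, and their sum has norm at most $\sqrt2K$. Thus $\|nU_t\|_2\le(n\sum_j\mu_j^2)^{1/2}+5K$. Since $K=O(\Lambda)=o(n)$,
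$$\mathbf E\sum_tU_t^2\le\sum_j\mu_j^2+o(\Lambda).$$

(iii) The $V_t$ are among the Fourier coefficients of the product of $\hat Z(\omega)=\sum_j\mu_jZ_je^{\mathrm ij\omega}$ and $\hat\zeta(\omega)=\sum_{l=1}^n\zeta_le^{\mathrm il\omega}$. For each $\omega$, the Cauchy–Schwarz inequality and hypercontractivity give
$$\mathbf E|\hat Z\hat\zeta|^2\le C\,\mathbf E|\hat Z|^2\,\mathbf E|\hat\zeta|^2\le\frac{CK}n\,\mathbf E|\hat\zeta|^2 .$$
By Parseval's identity, $\mathbf E\sum_tV_t^2\le CK\delta_{k_0}=o(\Lambda)$. Hence $\mathbf E\sum_tV_t\xi_t$ and $\mathbf E\sum_tV_tU_t$ are also $o(\Lambda)$.

(iv) By Wick's formula, $\mathbf E\,\xi_te_ie_{i-j}e_{t-j}$ vanishes unless $i=t-j$, when it equals $\mathbf E\xi_te_{t-2j}$. Bessel's inequality gives $|\mathbf E\sum_t\xi_tU_t|\le(K\mathbf E\xi_0^2)^{1/2}=o(\Lambda)$.

Now combine (14), (15), and (i)–(iv). The terms involving $\mu_j$ add up to $-\sum_j\mu_j$, and
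$$\sum_j\mu_j\ge\sum_{k\le K}\frac{nv_k}{1+nv_k}-k_0 .$$
It follows that
$$\mathbf E\mathcal P-(n-2s)\le\sum_{k>K}\ln(1+nv_k)+\epsilon\Lambda+o(\Lambda).$$
By (9), (10), and (13), the right side of (12) is then at most $((1+\epsilon)^2+\epsilon+o(1))\Lambda$. At the times counted in (c) we have $h_t=\hat h_t$ and $\ell_t\le\epsilon$. Since $(1+\epsilon)((1+\epsilon)^2+\epsilon)<1+5\epsilon$, part (c) follows. $\square$

The last lemma concerns the pilot predictor.

**Lemma 4** *If $k=\lceil\sqrt{\ln t}\,\rceil$ satisfies $\delta_k\le t^{-1/3}$, then $\mathbf E(b_t-m_t)^2I_{\{|b_t-m_t|>1\}}=O(t^{-2})$.*

**Proof.** Let $X_i$ now have length $k$. Put $G=\sum_{k<i<t}X_iX_i^T$ and $N=t-k-1$. Write $Y_i=\theta^TX_i+\zeta_i+e_i$, where $\theta^TX_i=\mathbf E\{Y_i|X_i\}$, so that $\mathbf E\zeta_i^2\le\sigma^2t^{-1/3}$. Each coordinate of $z=\sum_{k<i<t}X_i(\zeta_i+e_i)$ has $L^2$ norm $O(t^{5/6})$. By hypercontractivity, outside an event of probability $O(t^{-8})$,
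$$|z|\le t^{0.9},\quad|X_t|\le t^{0.05},\quad\mathrm{tr}\,G\le t^{1.1},\quad|\zeta_t|\le1/2,\quad|m_t|\le t .$$

A unit vector $p\in\mathbb R^k$ has $M(p)\ge2^{-k}$. So (5) and Markov's inequality give
$$\mathbf P\{p^TGp\le\sigma^24^{-k}N/2\}\le e^{N/4}2^{-N/2}\le e^{-N/11}.$$
Apply this to a $1/t$-net of the unit sphere with at most $(3t)^k$ points, and use the bound on the trace. For large $t$, outside an event of probability $O(t^{-8})$, the least eigenvalue of $G$ exceeds $t^{0.99}$ and
$$|b_t-m_t|\le|X_t^TG^{-1}z|+|\zeta_t|\le1 .$$
Since $\mathbf E(b_t-m_t)^4=O(t^4)$, the Cauchy–Schwarz inequality completes the proof. $\square$

**Proof of Theorem 1.** Fix $\epsilon$. We first show that for all large $n$ there is an $s$ satisfying (8) such that, throughout the class,
$$R_n(g)-R_{3s}(g)\le(1+6\epsilon)\sigma^2\Lambda. \tag{16}$$
We apply Lemma 1 on the segments that meet $(3s,n]$. Their indices satisfy $2^i\le\log_2n$, and their radii exceed $\sigma/3$ when $n$ is large. For the outer mixture, the last terms of Lemma 1 add up to at most $C\sum_iN_{i+1}\exp(-c(i+1)^22^i)=O(1)$.

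*Case 1: $\Lambda>(\ln n)^{5/4}$.* Take any power of two $s$ satisfying (8), and compare $g$ with the predictor $h$ of Lemma 3. The cost of mixing is at most
$$\sum_i36(i+1)^22^i\ln(4^{i+1}/q_h)=O(\ln n\,\ln^4\Lambda)=o(\Lambda).$$
Parts (b) and (c) of Lemma 3 give (16).

*Case 2: $\Lambda\le(\ln n)^{5/4}$.* Now $(\Lambda x^{\epsilon/3})^2\le\Lambda x^\epsilon$, so (8) has a solution of the form $s=2^{2^i}$. Then a segment begins right after time $3s$. On $(3s,n]$, the regret of $g$ exceeds that of $g'$ by at most
$$O(1)+C\sum_i(i+1)^22^i4^{-i}=O(1).$$

For $3s<t\le n$ we have $\sqrt{\ln t}\ge c\sqrt{\ln n}>\kappa$ by (3), and $\delta_\kappa\le2/\sqrt x\le t^{-1/3}$. So Lemma 4 applies, and the last terms of Lemma 1 for $g'$ add up to $O(1)$.

The radii of the inner mixture and the number of segments are $O(\ln\ln n)$. Comparing $g'$ with $h$, we find that its regret on $(3s,n]$ is at most
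$$(1+5\epsilon)\sigma^2\Lambda+O((\ln\ln n)^2)\,\mathbf E|\mathcal A|+O(\ln^5\Lambda).$$
Here $\ln x\sim\ln n$, so part (a) of Lemma 3 gives (16).

To finish, extend (1) to real arguments. The resulting function $\Lambda(y)$ is increasing, convex in $\ln y$, and $o(y)$. Since $s\le\Lambda_n^{1-\epsilon}n^\epsilon$,
$$\Lambda_{3s}\le3\Lambda_s\le3\left(\Lambda(\Lambda_n)+\epsilon\Lambda_n\right)\le4\epsilon\Lambda_n$$
for large $n$. Let $n_0$ be such that this, (16), and $3s<n$ hold for all $n>n_0$. The numbers $\bar R_n=\sup_{\mathcal G(\sigma,\delta)}R_n(g)$ are finite, because each $g_t$ is bounded. By induction on $n$,
$$\bar R_n\le\bar R_{n_0}+\frac{1+6\epsilon}{1-4\epsilon}\,\sigma^2\Lambda_n .$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves the theorem. $\square$

**Remark.** ALMOST SURE CONSISTENCY. We may add the Gaussian strategy of [11] to the outer mixture with weight $4^{-i-1}/2$, halving the weights of the elementary predictors. The proof above is unaffected. Almost surely, $|Y_t|$ stays below the outer radius on all late segments. Lemma 1 of [11] then shows that the total loss of $g$ exceeds that of the added strategy by at most $o(n)$. The modified strategy therefore also satisfies $L_n(g)\to L^*$ almost surely for every ergodic zero-mean Gaussian process.

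## 3 A lower bound for all strategies

We now show that the bound of Theorem 1 cannot be improved, even by a strategy designed for one class.

**Theorem 2** *For every $\sigma>0$ and every profile $\delta$, there is a probability distribution on the ergodic members of $\mathcal G(\sigma,\delta)$ with the following property. For every strategy $g$,*
$$\liminf_{n\to\infty}\frac{R_n(g)}{\Lambda_n}\ge\sigma^2\qquad\textit{for almost every process.}$$

By scaling, we take $\sigma=1$. We parametrize processes by their partial autocorrelations, using the following classical facts of Verblunsky and Szegő (see [22]).

Every sequence $\alpha_k\in(-1,1)$ with $\sum_k\alpha_k^2<\infty$ is the partial autocorrelation sequence of exactly one of our processes with $L^*=1$. For this process, $\sigma_k^2=\prod_{j>k}(1-\alpha_j^2)^{-1}$. Its prediction error filters are
$$A_0=1,\qquad A_k(z)=A_{k-1}(z)-\alpha_kz^kA_{k-1}(1/z), \tag{17}$$
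and they have no zeros in $|z|\le1$. The measures with densities $f_k=\sigma_k^2/|A_k|^2$ on the unit circle converge weakly to the spectral measure.

Integrals over the circle refer to normalized arc length, and $\mathbf E_\alpha$ denotes expectation under the process with parameter $\alpha$. The first ingredient is a change of measure of the kind used by Rissanen [19] and by Merhav and Feder [16].

**Lemma 5** *Let $\pi$ be a distribution of $\alpha$. Let $r_n(\alpha,y)>0$ satisfy $\int r_n(\alpha,y)\,\pi(d\alpha)\le1$ for all $y\in\mathbb R^n$, with $\ln r_n(\alpha,Y_1^n)$ integrable for each $\alpha$. For every strategy $g$ and every $u>0$, outside a set of $\pi$-measure at most $e^{-u}$,*
$$R_n(g)\ge2\mathbf E_\alpha\ln r_n(\alpha,Y_1^n)+\sum_k\min(k,n)\alpha_k^2-2u .$$

**Proof.** Let $p_\alpha$ be the density of $Y_1^n$. Let $q$ be the density under which $Y_t$ is conditionally normal with mean $g_t$ and variance one. The divergence $d_\alpha=\mathbf E_\alpha\ln(p_\alpha/q)$ satisfies
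$$R_n(g)=2d_\alpha+\sum_{t=0}^{n-1}\ln\sigma_t^2\ge2d_\alpha+\sum_k\min(k,n)\alpha_k^2 .$$
By Jensen's inequality, $\exp(\mathbf E_\alpha\ln r_n-d_\alpha)\le\int r_n(\alpha,y)q(y)\,dy$. The right side has $\pi$-integral at most one, and Markov's inequality gives the claim. $\square$

Suppose for now that all $v_k$ are positive. Then $\ln n=o(\Lambda_n)$. Let $\pi$ be the law of the sequence
$$\alpha_k=\sqrt{\tilde v_k}\,\gamma_k,\qquad\tilde v_k=v_{k+\lceil k^{2/3}\rceil},$$
where the $\gamma_k$ are independent, and $\gamma_k$ is standard normal conditioned on $|\gamma_k|\le M_k$. We choose positive numbers $M_k\to\infty$ small enough that
$$M_k^2v_k\le\frac14,\qquad\sum_kM_k^2v_k<\infty,\qquad\nu_k\stackrel{\rm def}{=}\mathbf E\gamma_k^2\le(1+\bar\delta_{k-1})^{-2}.$$
This is possible because $\sum_kv_k<\infty$ and $\bar\delta_k\to0$. We have $\nu_k\to1$, and Kolmogorov's strong law gives
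$$\sum_{k\le m}(\gamma_k^2-\nu_k)=o(m^{2/3})\qquad\text{almost surely.} \tag{18}$$

If $m$ of the $v_k$ exceed a given level, then at least $m-\lceil m^{2/3}\rceil$ of the $\tilde v_k$ do. For each $\epsilon>0$, this is at least $(1-\epsilon)m-C_\epsilon$. Integrating over levels and using $\ln n=o(\Lambda_n)$, we get
$$\sum_k\ln(1+n\tilde v_k)\sim\Lambda_n. \tag{19}$$

With $B$ denoting the backward shift, the normalized forward and backward residuals of order $k-1$ are
$$F_t=A_{k-1}(B)Y_t/\sigma_{k-1},\qquad H_t=B^kA_{k-1}(B^{-1})Y_t/\sigma_{k-1}.$$
Their correlation is $\alpha_k$. For $k<n$, the statistic
$$Z_{k,n}=\frac1{n-k}\sum_{t=k+1}^nF_tH_t$$
therefore has mean $\alpha_k$. It is a function of $Y_1^n$, $\alpha_1,\ldots,\alpha_{k-1}$, and $\sigma_0^2$, because $\sigma_{k-1}^2=\sigma_0^2\prod_{j<k}(1-\alpha_j^2)$.

**Lemma 6** *(a) With positive $\pi$-probability, the process belongs to $\mathcal G(1,\delta)$.*

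*(b) For $\pi$-almost every $\alpha$, the process is ergodic, and there are numbers $\eta_k\to0$ such that $(n-k)\mathrm{Var}_\alpha Z_{k,n}\le1+\eta_k$ for all $n>k$.*

**Proof.** (a) By (18), almost surely for all large $k$ and all $m>k$,
$$\sum_{k<j\le m}\gamma_j^2\le\sum_{k<j\le m+\lceil m^{2/3}\rceil}\nu_j .$$
This implies $\sum_{j>k}\gamma_j^2I_{\{\tilde v_j>y\}}\le\sum_{j>k}\nu_jI_{\{v_j>y\}}$ for every $y>0$. Integration over $y$ gives
$$\sum_{j>k}\alpha_j^2\le\sum_{j>k}\nu_jv_j. \tag{20}$$

Choose $k_1$ so that, with positive probability, (20) holds for all $k\ge k_1$. Intersect this event with the independent event that $\gamma_j^2\le\nu_j$ for all $j\le k_1$. On the intersection, (20) holds for all $k\ge0$. Its right side is at most
$$\int_0^{\bar\delta_k}\frac{dy}{(1+y)^2}=\frac{\bar\delta_k}{1+\bar\delta_k}.$$
Hence $\sigma_k^2\le(1-\sum_{j>k}\alpha_j^2)^{-1}\le1+\bar\delta_k\le1+\delta_k$.

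(b) The function $u_k(z)=z^kA_{k-1}(1/z)/A_{k-1}(z)$ depends only on $\alpha_1,\ldots,\alpha_{k-1}$. It is analytic in the closed disc, vanishes at zero, and has modulus one on the circle. Since $|\alpha_k|\le1/2$, on the circle
$$\ln\frac{f_k}{f_{k-1}}=\ln\frac{1-\alpha_k^2}{|1-\alpha_ku_k|^2}=2\alpha_k\,\mathrm{Re}\,u_k+O(\alpha_k^2).$$
For fixed $z$, the first terms on the right are martingale differences under $\pi$, bounded by $2M_k\sqrt{v_k}$.

Let $\Theta_k=\sup_{i,j\ge k}|\ln(f_i/f_j)|$ and $\tau_k=\sum_{j>k}M_j^2v_j$. The maximal Azuma–Hoeffding inequality gives, for each $z$,
$$\pi\{\Theta_k>2y+C\tau_k\}\le2e^{-y^2/(8\tau_k)} .$$
Thus $\Delta_k=\int(e^{2\Theta_k}-1)$ has a finite mean, which tends to zero. The sequence $\Delta_k$ is nonincreasing, so almost surely $\Delta_0<\infty$ and $\Delta_k\to0$.

For such $\alpha$, the $f_k$ converge almost everywhere to a limit $f$, and they are dominated by $f_0e^{\Theta_0}\in L^2$. Therefore the spectral measure has density $f$, and the process is ergodic.

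Both $\{F_t\}$ and $\{H_t\}$ have spectral density $w=f/f_{k-1}$, with $\int w=1$ and $\int w^2\le1+\Delta_{k-1}$. Their cross-covariances $c(j)$ are the Fourier coefficients of $u_kw$. For $j\le0$, these coincide with the coefficients of $u_k(w-1)$. By Wick's formula and Parseval's identity,
$$(n-k)\mathrm{Var}_\alpha Z_{k,n}\le\|w\|_2^2+\sum_j|c(j)c(-j)|\le\|w\|_2^2+2\|w\|_2\|w-1\|_2 .$$
Since $\|w-1\|_2^2\le\Delta_{k-1}$, the claim follows. $\square$

**Proof of Theorem 2.** Assume first that all $v_k$ are positive. We prove the inequality for $\pi$-almost every $\alpha$. Conditioning $\pi$ on the event in Lemma 6(a) then gives the required distribution.

Put $a_k=(n-k)_+\tilde v_k$ and $\lambda_k=a_k/(1+a_k)$. For $k<n$, write $N=n-k$ and define
$$\phi_k(\alpha_k,z)=\frac{\exp(N\alpha_kz-N\alpha_k^2/2)}{\mathcal Z_k(z)},$$
where $\mathcal Z_k(z)$ is the integral of the numerator with respect to the law of $\alpha_k$.

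Let $\Psi(y)$ be the standard normal probability of $[-y,y]$. Complete the square, and use the fact that a symmetric interval has the largest probability under a normal law of given variance when the mean is zero. This gives
$$\mathcal Z_k(z)\le\frac{e^{\lambda_kNz^2/2}}{\sqrt{1+a_k}}\cdot\frac{\Psi(M_k\sqrt{1+a_k})}{\Psi(M_k)}\le e^{\lambda_kNz^2/2}(1+a_k)^{-(1-\epsilon_k)/2}, \tag{21}$$
where $\epsilon_k=\sup_{y\ge M_k}y\Psi'(y)/\Psi(y)\to0$.

Under $\pi$ we have $1\le\sigma_0^2\le C_0$ for a constant $C_0$. Let $\mathcal C$ be the set of multiples of $1/n$ in $[1,C_0+1]$. For $c\in\mathcal C$, let $Z_k^c$ be $Z_{k,n}$ computed with $c$ in place of $\sigma_0^2$. Set
$$r_n(\alpha,Y_1^n)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\ \prod_{k<n}\phi_k(\alpha_k,Z_k^c).$$
For fixed data, $Z_k^c$ depends only on $\alpha_1,\ldots,\alpha_{k-1}$. Integrating over $\alpha_{n-1},\ldots,\alpha_1$ in this order shows that $\int r_n\,d\pi=1$.

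Given $\alpha$, keep only a term with $\sigma_0^2\le c\le\sigma_0^2+1/n$. For this term, $Z_k^c=\chi Z_{k,n}$ with $1-1/n\le\chi\le1$. By (21) and Lemma 6(b),
$$\begin{aligned}2\mathbf E_\alpha\ln\phi_k(\alpha_k,Z_k^c)&\ge(1-\epsilon_k)\ln(1+a_k)+(2\chi-1)N\alpha_k^2-\lambda_k(N\alpha_k^2+1+\eta_k)\\&\ge(1-\epsilon_k)\ln(1+a_k)+\lambda_k(\gamma_k^2-1-\eta_k)-2\alpha_k^2,\end{aligned}$$
where we used $(1-\lambda_k)N\alpha_k^2=\lambda_k\gamma_k^2$.

Put
$$\omega_k=\lambda_k+\min(k,n)\tilde v_k,\qquad\Sigma_n=\sum_k\left[\ln(1+a_k)+\min(k,n)\tilde v_k\right].$$
Apply Lemma 5 with $u=2\ln n$, and then the Borel–Cantelli lemma. For almost every $\alpha$ and all large $n$,
$$R_n(g)\ge\Sigma_n-\sum_k\left[\epsilon_k\ln(1+a_k)+\eta_k\lambda_k\right]+\sum_k\omega_k(\gamma_k^2-1)-O(\ln n). \tag{22}$$

Since $\ln(1+a+b)\le\ln(1+a)+b$, relation (19) gives $\Sigma_n\ge(1-o(1))\Lambda_n$. The first sum in (22) is $o(\Sigma_n)$, because $\epsilon_k,\eta_k\to0$, $\lambda_k\le\ln(1+a_k)$, and any fixed number of its terms contribute $O(\ln n)$.

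For the second sum, (18) and $\nu_k\to1$ imply $\sum_{k\le m}k(\gamma_k^2-1)=o(m^2)$. So for each $\epsilon>0$ there is a $C$, depending on $\alpha$, with
$$\sum_{k\le m}k(\gamma_k^2-1+\epsilon)\ge-C\qquad\text{for all }m .$$
The sequence $\omega_k/k$ is nonincreasing, and $\omega_1\le1+v_1$. Summation by parts gives
$$\sum_k\omega_k(\gamma_k^2-1)\ge-\epsilon\sum_k\omega_k-C\omega_1\ge-\epsilon\Sigma_n-O(1).$$
Thus (22) yields $\liminf_nR_n(g)/\Lambda_n\ge1$.

It remains to treat the case $v_p>0=v_{p+1}$. Here $\Lambda_n\sim p\ln n$, and the claim is Rissanen's bound. We include the short argument. Let $\pi$ be uniform on $(\alpha_1,\ldots,\alpha_p)\in[-c,c]^p$, with $\alpha_k=0$ for $k>p$. For small $c$, these are ergodic members of the class.

On this cube, $\alpha$ is a Lipschitz function of the autocovariances at lags $0,\ldots,p$. Applying a Lipschitz extension of that function to the sample autocovariances gives an estimate with $\mathbf E_\alpha|\hat\alpha-\alpha|^2=O(1/n)$. Use Lemma 5 with
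$$r_n=(2c)^p\Big(\frac n{2\pi}\Big)^{p/2}e^{-n|\alpha-\hat\alpha|^2/2},\qquad n=2^i,\quad u=2\ln i .$$
For almost every $\alpha$, we get $R_n(g)\ge p\ln n-O(\ln\ln n)$ along the powers of two. Since $R_n(g)$ is nondecreasing, the same holds for all large $n$. $\square$

## 4 Rates of convergence

Theorems 1 and 2 together prove (2).

**Corollary 1** *For every $\sigma>0$ and every profile $\delta$, the minimax regret on $\mathcal G(\sigma,\delta)$ is asymptotic to $\sigma^2\Lambda_n$, and the strategy of Section 2 attains it. For $a,c>0$ and $\rho>1$, we have the following values.*

| Profile | Asymptotic value of $\Lambda_n$ |
|---|---|
| $\delta_{p-1}>0=\delta_p$ | $p\ln n$ |
| $\delta_k=c\rho^{-2k}$ | $\dfrac{\ln^2n}{4\ln\rho}$ |
| $\delta_k=c(k+1)^{-a}$ | $\dfrac{\pi}{\sin(\pi/(a+1))}\,(acn)^{1/(a+1)}$ |
| $\delta_k=c(\ln(k+2))^{-a}$ | $cn(\ln n)^{-a}$ |

**Proof.** In the first row, exactly $p$ of the $v_k$ are positive. The other profiles are convex, so $v_k=\delta_{k-1}-\delta_k$.

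In the second row, $\ln v_k\sim-2k\ln\rho$, which gives $\Lambda_n\sim\sum_k(\ln n-2k\ln\rho)_+$.

In the third, $v_k\sim ack^{-a-1}$, and we use $\int_0^\infty\ln(1+y^{-b})\,dy=\pi/\sin(\pi/b)$ with $b=a+1$.

In the fourth, the terms with $k>n$ add up to $(1+o(1))n\delta_n$, and the others to $O(n\ln\ln n/(\ln n)^{a+1})$. $\square$

We return to the class of Goldenshluger and Zeevi [9], for which [11] gives $R_n=O(\ln^3n)$. Fix $0<l<1<L$, $\rho>1$, and $\sigma>0$. Let $\mathcal H$ consist of the processes $Y_t=\sum_{i\ge0}\psi_ie_{t-i}$, where the $e_t$ are independent $N(0,\sigma^2)$ variables, $\psi_0=1$, and $\psi(z)=\sum_i\psi_iz^i$ is analytic with $l<|\psi(z)|<L$ for $|z|<\rho$.

**Corollary 2** *We have*
$$\inf_g\ \sup_{\mathcal H}\,(\mathbf EL_n(g)-L^*)\sim\frac{\sigma^2}{4\ln\rho}\cdot\frac{\ln^2n}n,$$
*and the strategy of Section 2 attains this value without knowing $l$, $L$, $\rho$, or $\sigma$.*

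**Proof.** The $j$th Taylor coefficient of $1/\psi$ has modulus at most $\rho^{-j}/l$, and the spectral density is at most $L^2\sigma^2$. Truncating the autoregressive expansion shows that $\mathcal H\subset\mathcal G(\sigma,\delta)$ with $\delta_k=C\rho^{-2k}$.

For the reverse direction, let $\delta_k'=c\rho^{-2k}(k+1)^{-4}$. In $\mathcal G(\sigma,\delta')$ we have $\alpha_k^2\le\delta_{k-1}'$. By (17), for $|z|\le\rho$,
$$|A_k(z)-A_{k-1}(z)|\le|\alpha_k|\rho^k\prod_j(1+|\alpha_j|).$$
So the $A_k$ converge uniformly on this disc to a function $A=1+O(\sqrt c)$, and $\psi=1/A$. For small $c$, it follows that $\mathcal G(\sigma,\delta')\subset\mathcal H$.

Both profiles are convex with $\ln v_k\sim-2k\ln\rho$. Hence both have $\Lambda_n\sim\ln^2n/(4\ln\rho)$. $\square$

**Remark.** ORDER SELECTION. The efficiency theory of [21] and [13] compares a predictor at time $t$ with the benchmark $\sigma^2\min_k(\delta_k+k/t)$, where $\delta_k=\sigma_k^2/\sigma^2-1$. For $\delta_k=c/(k+1)$, these benchmarks add up to $(4+o(1))\sigma^2\sqrt{cn}$. The optimal regret is $(\pi+o(1))\sigma^2\sqrt{cn}$, so the strategy of Section 2 does strictly better than the benchmark.

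**Remark.** LOGARITHMIC LOSS. The change of measure in Lemma 5 works for any density $q$. Theorem 2 therefore holds for any sequential density forecast, with $R_n(g)$ replaced by $-2\mathbf E\ln q(Y_1^n)-n\ln(2\pi e\sigma^2)$. If $\sigma$ is known, the forecasts $N(g_t,\sigma^2)$ attain this bound. The minimax excess of the expected code length over $n$ times the entropy rate is then asymptotic to $\Lambda_n/2$.

**Remark.** SCOPE. The sharp bounds concern expected loss and require $L^*>0$. Their $o(1)$ terms depend on the class. As in the parametric case, the exceptional null set in Theorem 2 cannot be removed, since a strategy may be tailored to particular processes.
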